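# A Short Convergence Proof for Ding's Extrapolation Algorithm for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the convergence theorem for J. Ding's continuation algorithm for linear complementarity problems with positive semidefinite matrices of order $n\geqslant3$. The first Newton step and the extrapolation are treated as a single Newton step toward a target that need not be central. The whole cycle is then covered by two applications of one elementary lemma. From any strictly feasible point in the $\frac1{12}$-neighborhood of the central path, a cycle with parameter $0<\delta\leqslant1/\sqrt{12n}$ returns to that neighborhood and multiplies the complementarity gap by less than $(1-\delta)^2\bigl(1+\frac1{12n}\bigr)$. Ding's theorem is the case $\delta=2/(7\sqrt n)$.

## 1. INTRODUCTION

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for vectors $x,y\in R^n$ with

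$$y=Mx+q,\qquad (x,y)\geqslant0,\qquad x^Ty=0. \tag{1}$$

For positive semidefinite $M$, Kojima, Mizuno, and Yoshise [4] solved (1) in polynomial time by following the central path with Newton steps. Ding and Li [2] added an Euler predictor, and Ding [1] replaced it by a linear extrapolation between two Newton steps. Theorem 3.1 of [1] states that, for $n\geqslant3$, this cycle preserves a fixed neighborhood of the path and multiplies $x^Ty$ by at most $1-4/(7\sqrt n)+O(1/n)$, with an explicit remainder.

The only proof of that theorem known to us is the original one. It uses a five-part lemma, which rests on a lemma of [4], and three propositions. Each of the three points computed in a cycle receives its own neighborhood and its own proof of positivity by contradiction. The argument closes with a five-digit numerical estimate.

Short analyses exist for methods without extrapolation. Examples are those of Mehlhorn and Saxena [7] and Lee and Vempala [5] for linear programming, and that of Ma, Végh, and Vladu [6, Section 4.2] for LCPs with sufficient matrices. They concern different iterations with smaller reduction parameters, and do not state Ding's bound.

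Our proof rests on the observation that the extrapolated point is itself the result of one full Newton step from the start of the cycle, toward a suitable target. The first Newton iterate therefore needs no estimate. For each of the two remaining steps, a single sum-of-squares inequality gives solvability of the linear system, positivity of the new point, and an $\ell_1$ error bound that controls both centrality and the gap. Evaluating the first residual exactly leaves enough room to finish with small fractions.

The tools have precedents. Newton steps toward general targets are used by Mizuno [8] and by Jansen, Roos, Terlaky, and Vial [3]. Our Lemma 3.1 is a version of the standard estimate of [4]. For linear programming, its positivity test appears in [5, Lemma 7], and the $\ell_1$ norm is used in an argument of Karrenbauer reported in [7, Section 3]. The splitting of the residual behind (7) occurs in the proof of [5, Lemma 8], and a similar orthogonality is used for the update of the barrier parameter in [9]. The target (6) is implicit in the expansion (8) of [1]. Our contribution is to organize the analysis of Ding's cycle around this target. None of the cited results is assumed in the proof.

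Section 2 recalls the algorithm, Section 3 proves the theorem, and Section 4 contains closing comments.

## 2. THE ALGORITHM

We make two assumptions throughout:

(i) $n\geqslant3$.

(ii) $v^TMv\geqslant0$ for all $v\in R^n$. The matrix $M$ need not be symmetric.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm, so that $\|v\|\leqslant\|v\|_1$. Let $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$, and $Y=\operatorname{diag}(y)$. To a pair $(x,y)$ we attach its vector of products and their mean,

$$w=XYe,\qquad \mu=\frac{x^Ty}{n}.$$

Accents carry over; for instance, $\hat w$ and $\hat\mu$ belong to $(\hat x,\hat y)$. The strictly feasible set and the neighborhoods of the central path are

$$S_{\rm int}=\{(x,y)>0: y=Mx+q\},\qquad S(\theta)=\{(x,y)\in S_{\rm int}:\|w-\mu e\|\leqslant\theta\mu\}.$$

For $(x,y)\in S_{\rm int}$ and $z\in R^n$, the *Newton step with target $z$* leads to $(x-\Delta x,\,y-\Delta y)$, where

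$$Y\Delta x+X\Delta y=w-z,\qquad \Delta y=M\Delta x. \tag{2}$$

The input consists of a point $(x^1,y^1)\in S(\frac1{12})$ and a tolerance $\epsilon>0$.

*Step 0:* Fix $0<\delta\leqslant1/\sqrt{12n}$. Set $t=1-\delta$ and $k=1$.

*Step 1:* From $(x,y)=(x^k,y^k)$, take the Newton step with target $t\mu e$. Call the result $(x',y')=(x-\Delta x,\,y-\Delta y)$.

*Step 2:* Extrapolate to $(\tilde x,\tilde y)=(x'-t\Delta x,\,y'-t\Delta y)$. From there take the Newton step with target $t^2\mu e$, and call the result $(\hat x,\hat y)$.

*Step 3:* Set $(x^{k+1},y^{k+1})=(\hat x,\hat y)$ and increase $k$ by one.

*Step 4:* Return to Step 1 unless $(x^k)^Ty^k<\epsilon$.

REMARK 1. The algorithm of [1] is the case $\delta=2/(7\sqrt n)$, which is admissible because $\frac4{49}<\frac1{12}$. As in [1], the starting point is taken as given.

## 3. CONVERGENCE ANALYSIS

We begin with an estimate for a Newton step with an arbitrary target.

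LEMMA 3.1. *Let $(x,y)\in S_{\rm int}$ and $z\in R^n$. Then (2) has a unique solution. Put*

$$(\bar x,\bar y)=(x-\Delta x,\,y-\Delta y),\qquad E=\sum_i\frac{(w_i-z_i)^2}{w_i}.$$

*Then:*

(i) *If $E<\min_iw_i$, then $(\bar x,\bar y)\in S_{\rm int}$.*

(ii) *$\|\bar w-z\|_1\leqslant E/2$ and $e^T(\bar w-z)\geqslant0$.*

*Proof.* For any solution of (2), let $a_i=\Delta x_i/x_i$ and $b_i=\Delta y_i/y_i$. Then $w_i(a_i+b_i)=w_i-z_i$ and $\sum_iw_ia_ib_i=\Delta x^TM\Delta x\geqslant0$. Hence

$$\sum_iw_i(a_i^2+b_i^2)\leqslant\sum_iw_i(a_i+b_i)^2=E. \tag{3}$$

In the homogeneous case $z=w$ this forces $a=b=0$, so the square system (2) is nonsingular.

If $E<\min_iw_i$, then (3) gives $|a_i|,|b_i|<1$. Thus $\bar x_i=x_i(1-a_i)$ and $\bar y_i=y_i(1-b_i)$ are positive. Also $\bar y=M\bar x+q$ by (2). This proves (i).

Finally,

$$\bar w_i-z_i=w_i(1-a_i)(1-b_i)-z_i=w_ia_ib_i. \tag{4}$$

These numbers have a nonnegative sum, as noted above. By (3) and $|a_ib_i|\leqslant(a_i^2+b_i^2)/2$, their absolute values sum to at most $E/2$. ∎

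Now consider one cycle starting at $(x,y)\in S(\frac1{12})$. Dividing $x$, $y$, and $q$ by $\sqrt\mu$ divides every point of the cycle by $\sqrt\mu$, so we may assume that $\mu=1$. Put $d=w-e$. The hypotheses on $(x,y)$, $\delta$, and $n$ give

$$e^Td=0,\qquad \|d\|\leqslant\tfrac1{12},\qquad w_i\geqslant\tfrac{11}{12},\qquad n\delta^2\leqslant\tfrac1{12},\qquad \tfrac56\leqslant t<1. \tag{5}$$

PROPOSITION 3.1. *In this setting, $(\tilde x,\tilde y)\in S_{\rm int}$ and $\|\tilde w-t^2e\|<t^2/3$.*

*Proof.* We have $(\tilde x,\tilde y)=(x,y)-(1+t)(\Delta x,\Delta y)$. Since (2) is linear, this is the Newton step from $(x,y)$ whose target $z$ satisfies $w-z=(1+t)(w-te)$, that is,

$$z=t^2e-td. \tag{6}$$

To compute $E$ for this step, write $w_i-t=\delta w_i+td_i$, square, divide by $w_i$, and sum. The cross term vanishes because $e^Td=0$. By (5),

$$\frac{E}{(1+t)^2}=\sum_i\frac{(w_i-t)^2}{w_i}=n\delta^2+t^2\sum_i\frac{d_i^2}{w_i}\leqslant\frac1{12}+\frac1{132}=\frac1{11}. \tag{7}$$

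Thus $E<\frac4{11}<\min_iw_i$, and Lemma 3.1 gives $(\tilde x,\tilde y)\in S_{\rm int}$ and $\|\tilde w-z\|\leqslant(1+t)^2/22$. Using (6) and $1/t\leqslant\frac65$, we obtain

$$\frac{\|\tilde w-t^2e\|}{t^2}\leqslant\frac1{22}\Bigl(1+\frac1t\Bigr)^2+\frac1{12t}\leqslant\frac{11}{50}+\frac1{10}<\frac13. \tag{8}$$

This is the required bound. ∎

THEOREM 3.1. *Let $M$ be positive semidefinite, $n\geqslant3$, and $0<\delta\leqslant1/\sqrt{12n}$. For every $(x,y)\in S(\frac1{12})$, the cycle starting at $(x,y)$ is well defined, and its three points are strictly feasible. Moreover, $(\hat x,\hat y)\in S(\frac1{12})$ and*

$$(1-\delta)^2\mu\leqslant\hat\mu<(1-\delta)^2\Bigl(1+\frac1{12n}\Bigr)\mu. \tag{9}$$

*In particular, for $\delta=2/(7\sqrt n)$,*

$$\hat\mu<\left(1-\frac4{7\sqrt n}+\frac{97}{588n}-\frac1{21n\sqrt n}+\frac1{147n^2}\right)\mu. \tag{10}$$

*Proof.* Take $\mu=1$ as above. By Proposition 3.1, $(\tilde x,\tilde y)$ is strictly feasible. So is $(x',y')$, which lies on the segment joining it to $(x,y)$.

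The proposition also gives $\tilde w_i>2t^2/3$. Hence the Newton step from $(\tilde x,\tilde y)$ with target $t^2e$ has

$$E<\frac{(t^2/3)^2}{2t^2/3}=\frac{t^2}6<\min_i\tilde w_i.$$

By Lemma 3.1, $(\hat x,\hat y)\in S_{\rm int}$ and

$$0\leqslant n(\hat\mu-t^2)\leqslant\|\hat w-t^2e\|_1<\frac{t^2}{12}.$$

This proves (9), and (10) follows by multiplying out. Since $\hat\mu e$ is the multiple of $e$ nearest to $\hat w$,

$$\|\hat w-\hat\mu e\|\leqslant\|\hat w-t^2e\|<\frac{t^2}{12}\leqslant\frac{\hat\mu}{12}. \tag{11}$$

Therefore $(\hat x,\hat y)\in S(\frac1{12})$. ∎

By induction the theorem applies to every cycle. For $\delta=2/(7\sqrt n)$, the upper factor in (9) is at most

$$\exp\Bigl(-\frac4{7\sqrt n}+\frac1{12n}\Bigr)\leqslant\exp\Bigl(-\frac1{2\sqrt n}\Bigr).$$

So for $\epsilon<(x^1)^Ty^1$ the algorithm stops within $\lceil2\sqrt n\,\ln((x^1)^Ty^1/\epsilon)\rceil$ cycles.

REMARK 2. The statement of [1, Theorem 3.1] also lists the inequalities $\theta+\theta'\leqslant1$, $\tilde\theta\leqslant2-\sqrt2$, and $\hat\theta\leqslant\theta$ for the auxiliary constants of its proof. Here $\theta=\frac1{12}$, $\delta=2/(7\sqrt n)$, and

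$$\theta'=\frac Kt,\qquad \tilde\theta=\Bigl(1+\frac1t\Bigr)^2K+\frac\theta t,\qquad \hat\theta=\frac{\tilde\theta^2}{2(1-\tilde\theta)},\qquad K=\frac{\theta^2+n\delta^2}{2(1-\theta)}=\frac{625}{12936}.$$

Our proof does not use these inequalities, but we check them for completeness. We have $K<0.04832$, and $\delta<0.165$ gives $1/t<1.198$. Hence $\theta'<0.06$ and $\tilde\theta<0.23345+0.09984<\frac13$, so $\hat\theta<\frac1{12}$. All three inequalities follow.

The intermediate neighborhoods of [1] are also recovered, because $\frac1{22}<K$. Lemma 3.1 and (7) give $\|w'-te\|\leqslant\theta't$, and (8) gives $\|\tilde w-t^2e\|\leqslant\tilde\theta t^2$. Lemma 3.1 then gives $\|\hat w-t^2e\|_1\leqslant\hat\theta t^2$. By part (ii) of the lemma, the means of $w'$, $\tilde w$, and $\hat w$ are at least $t$, $t^2$, and $t^2$. As in (11), the three points therefore lie in $S(\theta')$, $S(\tilde\theta)$, and $S(\hat\theta)$, respectively.

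## 4. CONCLUSIONS

Ding's convergence theorem, with its original neighborhood, rate, and range of dimensions, follows from the inequality (3) applied at two points and the identity (7). The proof also covers every $0<\delta\leqslant1/\sqrt{12n}$, and it does not use the assumption in [1] that $M$ has no zero rows.

Formula (6) shows what the extrapolation does. It aims at the mean product that the cycle is meant to reach, while reversing the initial deviation from the central path and shrinking it by the factor $1-\delta$. The final Newton step then only has to recenter. We chose the constants to keep the arithmetic short and do not claim that the range of $\delta$ is the largest possible.
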